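# Learning to Control Via Sequential Probability Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a simple exploration rule for episodic reinforcement learning. At each step the agent selects an action with the posterior probability that it is optimal, given its observations and given that its earlier actions in the episode were optimal. We show that when tasks may change between episodes, the Bayesian regret of this rule is at most 108 times the least that any policy can guarantee. This holds for every prior over environments, fully or partially observed, for every episode length, and for every number of episodes. The rule's worst-case Bayesian regret therefore determines the minimax regret of every class of environments up to a universal constant, with no covering number or structural assumption. The guarantee survives when the rule is replaced by a learned next-action predictor, at an additional cost linear in the predictor's excess log loss. The two familiar extensions of Thompson sampling have no such guarantee. In particular, sampling one model per episode can incur linear regret on two-step problems whose minimax regret is at most $T^{3/4}$.

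## 1. Introduction.

An agent repeatedly controls a system whose dynamics it does not know. Each episode brings a *task*, which specifies the permitted actions, when the episode ends, and the payoff of each outcome. Actions have delayed consequences, and the state of the system may be hidden. The agent has a prior over the dynamics and wants to earn nearly as much as it could if it knew them.

For one-step problems with changing action sets, Russo and Van Roy [19] showed that posterior sampling inherits regret bounds from upper confidence bound (UCB) analyses. They suggested that its performance is governed by the best possible confidence sets, although it never constructs any. Their argument has since been carried to many classes of control problems, each time under a structural assumption such as bounded eluder dimension. This leaves a more basic question. Is there one sampling rule that, in every class, does about as well as the best algorithm of any kind?

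We show that there is, and call it *sequential probability matching*. Within an episode, the rule conditions its beliefs on what it observes and on the hypothesis that its own choices so far were optimal. When the episode ends, it keeps the observations and discards the hypothesis. With one step per episode this is posterior sampling. With more steps it differs from the usual extension, which samples one model and follows that model's optimal plan.

We make two main contributions. The first connects sequential probability matching with exploration bonuses: its regret is at most a constant times the bonuses it would collect under *any* optimistic bonus scheme. The second shows that bonus schemes are complete. There is always an optimistic scheme under which no policy collects more than $V_T$ in expectation, where $V_T$ is the least Bayesian regret that can be guaranteed over $T$ episodes with changing tasks. Together they give our main result, Proposition 4:

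$$\mathrm{BayesRegret}(T,\pi^{\rm PM})\le 108\,V_T .$$

No parameter of the problem enters the constant. The result cannot be obtained by treating plans as the arms of a bandit. That reduction yields the usual extension of posterior sampling, for which we show the statement is false.

The benchmark $V_T$ is a worst case over tasks, including tasks with history-dependent payoffs and early termination. We do not claim optimality on each fixed task, which fails already for bandits [20]. We also make no claim of computational efficiency.

Section 2 reviews earlier work, and Sections 3 and 4 give the model and the algorithms. Sections 5 and 6 prove the two main contributions. Section 7 draws consequences for general classes, and Section 8 shows that the other sampling rules fail.

## 2. Related Literature.

### 2.1. Measures of Performance.

Most guarantees for posterior sampling fix a class, prove a regret bound, and compare it with a separate lower bound. We compare the algorithm directly with the optimal policy, without computing the regret of either. The closest guarantee of this kind is due to Sellke and Valiant [22]. Confirming a conjecture of Guha and Munagala [7], they show that with independent arms Thompson sampling selects a suboptimal arm at most twice as often, in expectation, as any other policy. Their benchmark uses a fixed action set. Ours uses changing tasks, and in return covers regret, arbitrary dependence, and multi-step control.

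### 2.2. Related Results.

Sampling one model per episode was proposed by Strens [24] and analyzed by Osband, Russo and Van Roy [13]. Osband and Van Roy [14] extended the analysis through the eluder dimension. Goo and Hong [6] recently proved that it attains the minimax rate, to leading order and up to logarithms, in tabular problems with arbitrary priors. Liu et al. [9] give an optimistic algorithm for many partially observed classes under an eluder-type condition.

For arbitrary classes and a fixed task, the decision-estimation coefficient [2, 4, 5] gives upper and lower bounds on minimax regret. These differ by an estimation term, such as the logarithm of the size of the class. Our characterization concerns changing tasks and has no such gap. The change of measure in Appendix B follows that literature.

The rule we study has close precedents. Tarbouriech, Lattimore and O'Donoghue [25] derive a policy for tabular problems from the posterior probability that an optimal agent visits a state-action pair. Ours is that construction with the episode's whole history in place of the state. Lee et al. [8] train sequence models to predict optimal actions and relate them to posterior sampling. Ortega et al. [12] warn that a model which treats its own actions as evidence deludes itself. Our results show that this conditioning is nearly optimal when confined to one episode. Foster, Block and Misra [3] give horizon-free guarantees for imitation under log loss, and Section 7.3 uses Hellinger distance in a similar way.

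The proof in Section 6 borrows three standard ideas: the value of a game as a potential [17], the envelope from optimal stopping theory [10], and charges that offset the value of information [27].

## 3. Problem Formulation.

Let $\mathcal A$, $\mathcal O$ and $\Theta$ be finite sets of actions, observations and parameters. Fix an episode length $D$ and a menu size $m$. No constant below depends on any of these.

A *trace* is a sequence $\xi=(a_1,o_1,\dots,a_k,o_k)$ with $0\le k\le D$. An *environment* $p$ gives the law $p(o\mid\xi,a)$ of the next observation. This includes Markov decision processes, partially observed ones, and unknown rewards, which are part of the observation. We write $p(\xi)$ for the product of the observation probabilities along $\xi$.

A *task* $\mathcal T$ is a finite rooted tree. Each node $x$ has a trace $\xi(x)$, empty at the root, and a menu of between $1$ and $m$ *options*. An option $u$ at $x$ does one of two things:

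- It *stops* the episode with a known payoff $r(xu)\in[0,1]$.
- It *executes* an action $a(xu)$, which is allowed only if $\xi(x)$ has fewer than $D$ actions. After observing $o$, the agent moves to the node $xuo$, whose trace is $(\xi(x),a(xu),o)$.

A *path* runs from the root to a stopping option. A *plan* $\sigma$ assigns to each node a distribution over its menu. Let $v_p(\mathcal T,\sigma)$ be its expected payoff, and let $v^*_p(\mathcal T)=\max_\sigma v_p(\mathcal T,\sigma)$.

A *model* consists of a prior for $\theta\in\Theta$, environments $(p_\theta)$, and a law for side signals. Before episode $t$ the agent sees a signal $Z_t$ from a finite set, whose law may depend on $\theta$ and on all earlier signals and traces. Signals may be absent. Their purpose is to allow tasks that are correlated with $\theta$. With $\xi_s$ the trace of episode $s$, the history is
$$H_t=(Z_1,\xi_1,\dots,Z_{t-1},\xi_{t-1},Z_t).$$

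A *schedule* $\mathcal S$ maps each history $H_t$ to a task $\mathcal T_t$. A *policy* $\pi$ chooses a plan for $\mathcal T_t$ using $H_t$ and private randomness. The plan is run in $p_\theta$ and earns a payoff $R_t$. Writing $v_\theta$ for $v_{p_\theta}$, define
$$\mathrm{BayesRegret}(T,\pi,\mathcal S)=\mathbb E\sum_{t=1}^T\big[v^*_\theta(\mathcal T_t)-R_t\big],\qquad V_T=\sup_{\mathcal S}\inf_\pi \mathrm{BayesRegret}(T,\pi,\mathcal S).$$
The policy in the definition of $V_T$ knows the model, the horizon and the schedule, and has unlimited computation. We omit $\mathcal S$ from bounds that hold for every schedule.

The policy and schedule contribute to the likelihood of a history only through factors that do not involve $\theta$. The posterior given $H_t$ therefore depends on neither. We consider only histories of positive likelihood. Call a trace *possible* if $\mathbb E[p_\theta(\xi)\mid H_t]>0$, and define the *predictive environment*
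$$\bar p_t(o\mid \xi,a)=\frac{\mathbb E[p_\theta(\xi)\,p_\theta(o\mid\xi,a)\mid H_t]}{\mathbb E[p_\theta(\xi)\mid H_t]},$$
with an arbitrary choice at impossible traces. Let $Q_t^\sigma$ be the law of the path when $\sigma$ is run in $\bar p_t$. It is also the law of the agent's path given $H_t$ when the agent uses $\sigma$. We write $Q[f]$ for the expectation of $f$ under $Q$, and $Q(x)$ or $Q(xu)$ for the probability of passing through a node or an option.

### 3.1. On Bayesian and Minimax Regret.

Let $\mathcal M$ be any class of environments. An *adversary* maps past traces to the next task. An *algorithm* sees tasks and traces but has no prior. Let $\mathrm{Minimax}_T(\mathcal M)$ be the infimum over randomized algorithms of the largest expected regret over all pairs of an environment in $\mathcal M$ and an adversary. The following standard duality is proved in Appendix A.

**Proposition 1.** *$\mathrm{Minimax}_T(\mathcal M)$ is the supremum of $V_T$ over all models whose environments lie in $\mathcal M$.*

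### 3.2. On Changing Tasks.

**Example 1. Episodic reinforcement learning.** Offer all of $\mathcal A$ for $D$ steps, then stop and pay the normalized total reward. Repeating this task gives the usual problem, so our upper bounds apply to it.

**Example 2. Changing action sets.** With $D=1$, a task can offer a subset of the actions and pay the observed reward. This is the setting of [19].

**Example 3. Supervised operation.** A supervisor assigns a goal, forbids some actions in light of what has happened, and may end the episode early. Reward machines [26] and shields [1] describe tasks of this kind.

Allowing tasks to change does not make familiar classes unlearnable. Suppose the agent draws $\hat\theta$ from the posterior and runs its optimal plan $\sigma_{\hat\theta}$. Its expected regret is $\mathbb E[v_{\hat\theta}(\mathcal T_t,\sigma_{\hat\theta})-v_\theta(\mathcal T_t,\sigma_{\hat\theta})]$. Whatever the task, this is at most the expected sum of the total variation distances between $p_{\hat\theta}$ and $p_\theta$ along the realized trace. For finite Markov decision processes, the confidence sets of [13] bound the total by $\tilde O(\sqrt T)$.

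## 4. Algorithms.

### 4.1. Optimistic Planning.

The control analogue of a UCB algorithm adds an exploration bonus to each step and plans in an estimated environment.

**Definition 1.** A *bonus scheme* assigns to each history $H_t$ a number $\epsilon_t\ge0$ and a function $g_t(\xi,a)\ge 0$. Let $G_t(\xi)$ be the sum of $g_t$ over the steps of $\xi$. The scheme is *optimistic* if, for every history and every task $\mathcal T$,
$$\mathbb E[v^*_\theta(\mathcal T)\mid H_t]\le\epsilon_t+\max_\sigma Q_t^\sigma[r+G_t].\tag{1}$$

The bonuses do not depend on the task, just as confidence bounds do not depend on the action set. The *optimistic planner* $\pi^g$ runs a plan that attains the maximum in (1) for $\mathcal T_t$.

### 4.2. Sequential Probability Matching.

For the current task, fix an optimal deterministic plan $\sigma_\rho$ for each $\rho\in\Theta$. Ties may be broken in any way. The policy $\pi^{\rm PM}$ plays episode $t$ as follows.

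**Algorithm 1. Sequential Probability Matching**

1. **Initialize:** set $x$ to the root and $w(\rho)\leftarrow\mathbb P(\theta=\rho\mid H_t)$.
2. **Select Option:** draw $\hat\theta$ with probability proportional to $w$ and take $u=\sigma_{\hat\theta}(x)$. If $w=0$, take an arbitrary fixed option. If $u$ stops, go to Step 4.
3. **Update Weights:** after observing $o$, set
$$w(\rho)\leftarrow w(\rho)\;\mathbf 1\{\sigma_\rho(x)=u\}\;p_\rho(o\mid\xi(x),a(xu)).\tag{2}$$
Move to $xuo$ and go to Step 2.
4. **End Episode:** discard $w$ and update the posterior by Bayes' rule.

There is a useful second description. Imagine a *demonstrator* that draws $\theta$ from the posterior and runs $\sigma_\theta$ in $p_\theta$. Let $P_t$ be the law of its path. At node $x$ the weights sum to $P_t(x)$, so the algorithm follows the plan
$$q_t(u\mid x)=P_t(xu)/P_t(x)$$
wherever $P_t(x)>0$. We write $Q_t=Q_t^{q_t}$. The laws $P_t$ and $Q_t$ choose options in the same way. They differ because the demonstrator's choices carry information about future observations, while the agent's do not.

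### 4.3. Two Related Rules.

Dropping the likelihood from (2) gives a rule equivalent to drawing $\hat\theta$ once and following $\sigma_{\hat\theta}$. This is *episodic sampling*, $\pi^{\rm ES}$ [13, 24]. Dropping the indicator gives *stepwise sampling*, $\pi^{\rm SS}$, which draws from the ordinary posterior at every step [11]. Section 8 shows that both factors are needed.

## 5. Exploration Bonuses and Regret Decompositions.

### 5.1. Optimistic Planning Regret Decomposition.

Subtracting the planner's expected payoff from both sides of (1) gives
$$\mathrm{BayesRegret}(T,\pi^g)\le\mathbb E\sum_{t=1}^T[\epsilon_t+G_t(\xi_t)].\tag{3}$$

### 5.2. Probability Matching Regret Decomposition.

Sequential probability matching obeys the same bound up to a constant, for all optimistic schemes at once.

**Proposition 2.** *For every optimistic bonus scheme and every schedule,*
$$\mathrm{BayesRegret}(T,\pi^{\rm PM})\le108\;\mathbb E\sum_{t=1}^T[\epsilon_t+G_t(\xi_t)],$$
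*where the expectation is taken under $\pi^{\rm PM}$.*

The proof applies optimism to two tasks that the agent never faces. In the first, the demonstrator profits whenever its path can be told apart from the agent's. In the second, it is refunded for choices that look suboptimal in the predictive environment. Optimism limits both profits, and together they account for the regret.

Fix a history and a task, and drop the subscript $t$. Since $P(x)>0$ implies $Q(x)>0$, we may define
$$L(x)=P(x)/Q(x),\qquad 0/0=0.$$
Both laws choose options with $q$, so
$$P(xu)=L(x)\,Q(xu).\tag{4}$$
For an executing option, the sum $\sum_o\bar p(o\mid\xi(x),a(xu))L(xuo)$ equals $L(x)$ if $Q(xu)>0$, and equals zero otherwise. Thus $L$ is a nonnegative supermartingale, starting at $1$, under $Q^\sigma$ for *every* plan $\sigma$. This is the property of probability matching on which the proof rests.

Let $\bar v(x)$ and $\bar v(xu)$ be the optimal values in $\bar p$ at a node and after an option. Let $\bar v_0$ be the value at the root. The *gap* of an option is $\bar v(x)-\bar v(xu)\ge0$. Let $S(xu)$ be the sum of the gaps up to and including $xu$, and let $S$ be the total along a path. Finally, put
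$$\gamma=P[r]-\bar v_0 .$$
We have $\gamma\ge0$, because $P[r]=\mathbb E[v^*_\theta(\mathcal T)\mid H_t]$.

**Lemma 1.** *Under any $Q^\sigma$, the process $\bar v(xu)+S(xu)$ is a martingale starting at $\bar v_0$. The expected regret of $\sigma$ is $\gamma+Q^\sigma[S]$, and $Q^\sigma[S]\le2Q^\sigma[S\wedge1]$.*

*Proof.* At the step after $xu$ the process equals $\bar v(xuo)+S(xu)$, whose conditional mean is $\bar v(xu)+S(xu)$. Hence $Q^\sigma[r+S]=\bar v_0$, which gives the formula for the regret.

If $S>1$, let $xu$ be the first option at which the running sum exceeds $1$. The earlier gaps sum to at most $1$. The remaining gaps, including that of $xu$, have conditional mean $\bar v(x)-Q^\sigma[r\mid xu]\le1$. So $Q^\sigma[S\,\mathbf 1\{S>1\}]\le2Q^\sigma(S>1)$, and the last claim follows. ∎

Call a node *typical* if it and all its ancestors satisfy $1/8<L<3$. For a path, let $\Gamma$ be the minimum of $1$ and the total bonus of the options executed at typical nodes. Put
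$$B=\epsilon+Q[\Gamma]\le\epsilon+Q[G].$$
Let $\tau$ be the first pair $xu$ on the path for which at least one of the following holds:

- (a) $x$ is not typical;
- (b) $u$ executes an action and $G(\xi(x))+g(\xi(x),a(xu))>1/4$;
- (c) $u$ stops.

When $\tau=xu$, write $L_\tau=L(x)$, $G_\tau=G(\xi(x))$, $S_\tau=S(xu)$ and $\bar v_\tau=\bar v(xu)$. Then $G_\tau\le1/4$ and $G_\tau\le\Gamma$. By (4), $P[f(\tau)]=Q[L_\tau f(\tau)]$ for every $f$. In particular, $Q[L_\tau]=1$.

**Lemma 2.** *For every function $f$ with values in $[0,1]$,*
$$P[f(\tau)]\le\max_\sigma Q^\sigma[f(\tau)]+4B.$$

*Proof.* Form a new task by turning each possible value of $\tau$ into a stopping option with payoff
$$\tfrac34f(\tau)+\tfrac14-G_\tau\in[0,1].$$
Menus do not grow, so this is a valid task. The bonus collected on a path of this task is $G_\tau$. An agent that knows $\theta$ may follow the original plan $\sigma_\theta$, so (1) gives
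$$\tfrac34P[f(\tau)]+\tfrac14-P[G_\tau]\le\epsilon+\tfrac34\max_\sigma Q^\sigma[f(\tau)]+\tfrac14 .$$
Each option that contributes to $G_\tau$ is executed at a node with $L<3$. By (4), $P[G_\tau]\le3Q[G_\tau]\le3Q[\Gamma]$. The claim follows from $\frac43(\epsilon+3Q[\Gamma])\le4B$. ∎

Let $J$ be the event that $\tau$ satisfies (a) or (b).

**Lemma 3.** *We have $\gamma+Q[S]\le108B$ and $Q(J)\le20B$.*

*Proof.* **Step 1: The first task.** Define
$$\chi(z)=z\min\{z,3\}-2z+1=\begin{cases}(z-1)^2,&0\le z\le3,\\ z+1,&z\ge3.\end{cases}$$
Apply Lemma 2 to $f=\min\{L_\tau,3\}/3$. The supermartingale property gives $Q^\sigma[f]\le1/3$ for every $\sigma$. Hence $Q[L_\tau\min\{L_\tau,3\}]\le1+12B$. Since $Q[L_\tau]=1$,
$$Q[\chi(L_\tau)]\le12B.\tag{5}$$
Let $J_b$ be the event that $\tau$ satisfies (b) but not (a). On this event $\Gamma>1/4$, so
$$Q(J_b)\le4B.\tag{6}$$
In case (a) we have $L_\tau\le1/8$ or $L_\tau\ge3$, so $\chi(L_\tau)\ge49/64$. By (5) and (6), $Q(J)\le\frac{64}{49}\cdot12B+4B\le20B$.

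**Step 2: The second task.** Apply Lemma 2 to $f=(\bar v_\tau+S_\tau\wedge1)/2$. Lemma 1 gives $Q^\sigma[f]\le\bar v_0/2$ for every $\sigma$. Therefore
$$P[\bar v_\tau]+P[S_\tau\wedge1]\le\bar v_0+8B.$$
Off $J$ the path ends at $\tau$ and $r=\bar v_\tau$. So $P[r]\le P[\bar v_\tau]+P(J)$, and
$$\gamma+P[S_\tau\wedge1]\le8B+Q[L_\tau\mathbf 1_J].\tag{7}$$

**Step 3: Change of measure.** For $y\in[0,1]$ and $z\ge0$ we have $y\le2zy+(1-2z)^+$. Off $J$ we have $S=S_\tau$. Hence
$$Q[S\wedge1]\le2P[S_\tau\wedge1]+Q[(1-2L_\tau)^+\mathbf 1_{J^c}]+Q(J).$$
Combine this with Lemma 1, inequality (7) and $\gamma\ge0$ to get
$$\gamma+Q[S]\le32B+Q\big[(4L_\tau+2)\mathbf 1_J+2(1-2L_\tau)^+\mathbf 1_{J^c}\big].$$
We claim that the integrand is at most $4\chi(L_\tau)+7\cdot\mathbf 1_{J_b}$. Write $z=L_\tau$.

- Off $J$, $(1-2z)^+\le\chi(z)$.
- In case (a) with $z\le1/8$, $4z+2\le5/2\le4\chi(z)$.
- In case (a) with $z\ge3$, $4z+2\le4(z+1)=4\chi(z)$.
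- On $J_b$ we have $z<3$, and $4\chi(z)+7-(4z+2)=(2z-3)^2\ge0$.

By (5) and (6), $\gamma+Q[S]\le32B+48B+28B=108B$. ∎

*Proof of Proposition 2.* By Lemmas 1 and 3, the expected regret in episode $t$ given $H_t$ is at most $108(\epsilon_t+Q_t[G_t])$. Take expectations and sum over $t$. ∎

## 6. From Arbitrary Regret Bounds to Probability Matching.

Proposition 2 converts bounds proved by optimism. We now show that every achievable bound can be proved that way.

**Proposition 3.** *For every model and every $T$, there is an optimistic bonus scheme for episodes $1,\dots,T$ such that, under every policy and every schedule,*
$$\mathbb E\sum_{t=1}^T[\epsilon_t+G_t(\xi_t)]\le V_T.$$

*Proof.* **Step 1: A potential.** Set $W_{T+1}=0$ and work backward. Given $H_t$ and a possible trace $\xi$, let
$$X_t(\xi)=\mathbb E[W_{t+1}(H_{t+1})\mid H_t,\ \xi_t=\xi].$$
This is an average over the next signal, and it depends on neither the task nor the plan. Define
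$$W_t(H_t)=\sup_{\mathcal T}\min_\sigma\Big\{\mathbb E[v^*_\theta(\mathcal T)\mid H_t]-Q_t^\sigma[r]+Q_t^\sigma[X_t]\Big\}.\tag{8}$$
These quantities lie in $[0,T]$. Consider a schedule that comes within $\delta$ of the supremum at every history. By backward induction, every deterministic policy has Bayesian regret at least $\mathbb EW_1(H_1)-T\delta$ against it. Conditioning on private randomness extends this to all policies. Letting $\delta\to0$ gives $\mathbb EW_1(H_1)\le V_T$.

**Step 2: The bonuses.** Fix $H_t$. On possible traces with $D$ actions put $Y=X_t$. On shorter possible traces put
$$Y(\xi)=\max\Big\{X_t(\xi),\ \max_a\sum_o\bar p_t(o\mid\xi,a)\,Y(\xi,a,o)\Big\}.$$
Define
$$g_t(\xi,a)=Y(\xi)-\sum_o\bar p_t(o\mid\xi,a)\,Y(\xi,a,o)\ge0,\qquad\epsilon_t=W_t(H_t)-Y(\emptyset),$$
with $g_t=0$ at impossible traces. Under any plan for any task, $Y+G_t$ is a martingale. Evaluating it at the final trace gives
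$$Q_t^\sigma[Y+G_t]=Y(\emptyset).\tag{9}$$

**Step 3: Optimism.** Given a task $\mathcal T$, form $\mathcal T^+$ by replacing each stopping option with the following forced continuation. While the current trace is possible and $Y>X_t$ there, execute an action that attains the maximum defining $Y$. Then stop and pay the original payoff. All new menus are singletons. Since $Y=X_t$ at length $D$, no trace becomes too long. So $\mathcal T^+$ is a valid task.

Plans for the two tasks correspond, and they earn the same expected payoff in every environment. A continuation collects no bonus and, almost surely under $\bar p_t$, ends where $Y=X_t$. By (9), the expectation of $X_t$ in $\mathcal T^+$ is therefore $Y(\emptyset)-Q_t^\sigma[G_t]$, with the last term computed in $\mathcal T$. Using $\mathcal T^+$ in (8),
$$W_t(H_t)\ge\mathbb E[v^*_\theta(\mathcal T)\mid H_t]+Y(\emptyset)-\max_\sigma Q_t^\sigma[r+G_t].$$
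This is (1). Applying it to a task that stops at once shows that $\epsilon_t\ge0$.

**Step 4: The total.** For any task and plan, (9) and $Y\ge X_t$ give
$$\epsilon_t+Q_t^\sigma[G_t]=W_t(H_t)-Q_t^\sigma[Y]\le W_t(H_t)-Q_t^\sigma[X_t].$$
The expectations of the right-hand sides telescope to $\mathbb EW_1(H_1)\le V_T$. ∎

By (3), the planner for this scheme has Bayesian regret at most $V_T$ on every schedule. So $V_T$ is exactly the least regret that one policy can guarantee against all schedules. Computing the scheme requires solving the whole learning problem. Sequential probability matching benefits from it without computing it.

**Proposition 4.** *For every model, every schedule and every $T$,*
$$\mathrm{BayesRegret}(T,\pi^{\rm PM})\le108\,V_T .$$

*Proof.* Apply Proposition 2 to the scheme of Proposition 3. ∎

**Remark 1.** The proof modifies tasks only by truncating them with new payoffs and by appending forced moves. The result therefore holds when $V_T$ and the schedule are restricted to any family of tasks closed under these two operations.

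**Remark 2.** The proof never uses that the environment is the same in each episode. Proposition 4 remains true if $p_\theta$ also depends on $H_t$, as in systems that drift or are not reset. Regret in each episode is then measured against the best plan from the history actually reached.

## 7. Bounds for General Classes of Environments.

### 7.1. Minimax Regret.

Let
$$\mathcal C_T(\mathcal M)=\sup\ \mathbb E\sum_{t=1}^T\big(P_t[r]-Q_t[r]\big),$$
where the supremum is over models with environments in $\mathcal M$ and over schedules, and histories are generated by $\pi^{\rm PM}$. This is the worst-case Bayesian regret of $\pi^{\rm PM}$. Each term is the payoff lost when choices informed by $\theta$ are replaced by uninformed choices with the same conditional law. Like the eluder dimension, the quantity is defined by a maximization alone, with no optimization over algorithms.

**Proposition 5.** *For every class $\mathcal M$ and every $T$,*
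$$\mathrm{Minimax}_T(\mathcal M)\le\mathcal C_T(\mathcal M)\le108\,\mathrm{Minimax}_T(\mathcal M).$$

*Proof.* In each model, $V_T\le\sup_{\mathcal S}\mathrm{BayesRegret}(T,\pi^{\rm PM},\mathcal S)\le108V_T$. Take the supremum over models and use Proposition 1. ∎

Thus every regret bound for changing tasks, proved for any algorithm, transfers to sequential probability matching under every prior. Conversely, one example on which this rule does badly gives a lower bound for all algorithms.

### 7.2. Classes That Are Learnable One Task at a Time.

At the price of a term in $\log|\mathcal M|$, it suffices that each fixed task can be learned by some algorithm designed for it. That algorithm need not control regret.

**Proposition 6.** *Let $\mathcal M$ be finite, $n\ge1$ and $\alpha>0$. Suppose that for each task there is an algorithm that plays it for $n$ episodes and then outputs a plan whose expected suboptimality is at most $\alpha$ in every environment of $\mathcal M$. Then, for every model with environments in $\mathcal M$,*
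$$\mathrm{BayesRegret}(T,\pi^{\rm PM})\le108\Big(10\alpha T+\frac{n\log|\mathcal M|}{\alpha}\Big).$$

The proof, in Appendix B, uses information gain as the bonus. The average regret is $O(\alpha)$ after $n\alpha^{-2}\log|\mathcal M|$ episodes, although the rule knows neither $n$ nor $\alpha$.

### 7.3. Learned Predictors.

The plan $q_t$ can be learned without computing a posterior. Simulate $\theta$ and a history $H_t$, run $\sigma_\theta$ in $p_\theta$, and train a sequence model to predict each option from $H_t$, the task and the path so far. The minimizer of log loss is $q_t$. A predictor $\hat q_t$ has excess loss
$$\eta_t=\sum_xP_t(x)\,\mathrm{KL}\big(q_t(\cdot\mid x)\,\|\,\hat q_t(\cdot\mid x)\big).$$

**Proposition 7.** *The policy $\hat\pi$ that runs $\hat q_t$ in episode $t$ satisfies*
$$\mathrm{BayesRegret}(T,\hat\pi)\le1024\Big(V_T+9\,\mathbb E\sum_{t=1}^T\eta_t\Big),$$
*where the expectation is over the histories that $\hat\pi$ generates.*

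*Proof.* Use the scheme of Proposition 3 and the notation of Section 5.2, and put $\hat Q=Q^{\hat q}$. Stop each path at its first node that is not typical, if there is one. At typical nodes $Q(x)\le8P(x)$. By the chain rule, the divergence of the stopped law under $Q$ from that under $\hat Q$ is at most $8\eta$.

For any two laws, $\sum(\sqrt Q-\sqrt{\hat Q})^2\le\mathrm{KL}(Q\|\hat Q)$. Also $y\le2z+2(\sqrt y-\sqrt z)^2$ for $y,z\ge0$. So every $[0,1]$-valued function $F$ of the stopped path satisfies
$$Q[F]\le2\hat Q[F]+16\eta,\qquad\hat Q[F]\le2Q[F]+16\eta .$$
Taking $F=\Gamma$ gives $B\le\epsilon+2\hat Q[G]+16\eta$.

Next let $F=S\wedge1$ on paths whose nodes are all typical, and $F=1$ otherwise. Then $Q[F]\le Q[S]+Q(J)$. By Lemmas 1 and 3, the expected regret of $\hat q$ is at most
$$\gamma+2\hat Q[F]\le4(\gamma+Q[S])+4Q(J)+32\eta\le512B+32\eta\le1024(\epsilon+\hat Q[G]+9\eta).$$
Sum over episodes and apply Proposition 3 to $\hat\pi$. ∎

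## 8. Comparison with Other Sampling Rules.

Episodic sampling is sequential probability matching on a modified task, whose root offers one option for each deterministic plan and whose later moves are forced. It therefore satisfies Proposition 4 if $m$ is enlarged to the number of plans. That benchmark can be far larger, as the next result shows.

**Proposition 8.** *Let $D=m=|\mathcal A|=2$. For every $T$ there is a class $\mathcal M$ with $\mathrm{Minimax}_T(\mathcal M)\le T^{3/4}$, together with a prior on $\mathcal M$ and a single repeated task, for which $\mathrm{BayesRegret}(T,\pi^{\rm ES})\ge T/4$.*

*Proof.* Let $\mathcal A=\{-1,1\}$ and $n\ge T$. Index the environments by $\phi\in\{-1,1\}^n$. Whatever the first action, the first observation is $(j,\phi_j)$ with $j$ uniform. After a first observation $(j,b)$, a second action $a$ yields the observation $\mathbf 1\{a=\phi_j\}$.

*Lower bound.* Take the uniform prior and the task that offers both actions twice and pays the second observation. Backward induction in environment $\hat\phi$ prescribes the action $\hat\phi_j$ after $(j,b)$. In episode $t$, the index $j$ is new with probability at least $1-(t-1)/n$. In that case $\hat\phi_j\ne\phi_j$ with probability $1/2$. The optimal payoff is $1$, so summing over $t$ gives regret at least $T/4$.

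*Upper bound.* Consider $\pi^{\rm PM}$ under any model over $\mathcal M$ and any schedule. Let $C_t=\mathrm{Cov}(\phi\mid H_t)/n$, and let $\kappa_t$ be the probability that the root option executes an action. For a root option $u$ of probability $q_t(u)>0$, put
$$f_u=\mathbb E[\phi\mid H_t,\ \sigma_\theta(\text{root})=u]-\mathbb E[\phi\mid H_t].$$
The law of total covariance gives $q_t(u)f_uf_u^\top\preceq nC_t$. Hence $\|f_u\|_1/n\le(\|C_t\|_F/q_t(u))^{1/2}$, where $\|\cdot\|_F$ is the Frobenius norm.

On possible traces the second observation is $\mathbf 1\{a=b\}$. So $P_t$ and $Q_t$ differ only in the conditional law of the first observation. Summing over the at most two executing root options,
$$P_t[r]-Q_t[r]\le\|P_t-Q_t\|_{\rm TV}=\sum_uq_t(u)\frac{\|f_u\|_1}{2n}\le\tfrac12\sqrt{2\kappa_t\|C_t\|_F}\le\big(\kappa_t\|C_t\|_F^2\big)^{1/4}.$$

Because $\mathrm{Var}(\phi_j\mid H_t)\le1$, observing $\phi_j$ lowers the expected variance of $\phi_i$ by at least $\mathrm{Cov}(\phi_i,\phi_j\mid H_t)^2$. Averaging over $i$ and $j$,
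$$\mathbb E[\mathrm{tr}\,C_{t+1}\mid H_t]\le\mathrm{tr}\,C_t-\kappa_t\|C_t\|_F^2 .$$
Since $\mathrm{tr}\,C_1\le1$, we get $\mathbb E\sum_t\kappa_t\|C_t\|_F^2\le1$. Hölder's inequality gives $\mathcal C_T(\mathcal M)\le T^{3/4}$, and Proposition 5 completes the proof. ∎

The failure does not come from choices at nodes of probability zero. Suppose the displayed bit $b$ is flipped with a small probability $\delta>0$. Then $\hat\phi_j$ is the only optimal second action in environment $\hat\phi$, and the lower bound is unchanged. By coupling, the minimax regret changes by $O(\delta T^2)$.

Stepwise sampling fails for a familiar reason [21]. Let $\mathcal A=\{-1,1\}$ and let $\theta$ be uniform on $\mathcal A$. All observations are blank except the last, which reports whether all $D$ actions equalled $\theta$. The task pays this observation, and $\sigma_\theta$ always plays $\theta$. Stepwise sampling acts uniformly at random until it happens to play a constant sequence. Its regret is therefore at least $T/2$ for $T\le2^{D-2}$.

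Yet the minimax regret of this class is at most $1$. Until $\theta$ is known, run the optimal plan of the environment with the larger optimal value. Each such episode either incurs no regret or reveals $\theta$.

## 9. Conclusion.

With changing tasks, one rule with no tuning parameters is within a constant factor of optimal for every prior over environments. Two facts explain this. Every achievable regret bound is witnessed by task-independent exploration bonuses, and sequential probability matching inherits the guarantee of every such scheme. The suggestion in [19] that sampling performs as well as the best confidence bounds thus extends to control and to comparison with all algorithms, provided that probabilities are matched step by step.

Three questions remain. We have not optimized the constant. We do not know whether a comparable result holds for Markov decision processes when the benchmark is limited to Markov tasks, since the tasks in Lemma 2 depend on history. Finally, planning in a known partially observed system is already hard [16], while sampling methods are often approximated well in practice [15, 18]. It would be useful to know for which priors the predictor in Proposition 7 can be trained efficiently.

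## Appendix A. Proof of Proposition 1.

Fix a model and a schedule, and draw in advance the randomness that generates the signals. Given this randomness and $\theta$, each task is a deterministic function of past traces. The problem is thus a mixture of pairs of an environment and an adversary. Every algorithm is a policy, so $V_T\le\mathrm{Minimax}_T(\mathcal M)$.

For the converse, a deterministic algorithm chooses one of finitely many plans for each sequence of past tasks and traces and each current task. These algorithms form a product of finite sets, which is compact. Expected regret against a fixed pair depends on finitely many coordinates and so is continuous. The regular probability measures on this product form a compact convex set in the weak topology.

Sion's theorem [23] allows the infimum and supremum of a separately continuous, bi-affine function on two convex sets to be exchanged when one of the sets is compact. Hence $\mathrm{Minimax}_T(\mathcal M)$ is the supremum, over finitely supported mixtures of pairs, of the least average regret.

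Each such mixture defines a model. Let $\theta$ be the pair, let $Z_t$ be the task its adversary chooses, and let the schedule assign the task $Z_t$. Only finitely many tasks arise. Policies for this model are algorithms, so the least average regret is at most its $V_T$. ∎

## Appendix B. Proof of Proposition 6.

Put $\lambda=n/\alpha$ and $\epsilon_t=10\alpha$. Let $g_t(\xi,a)$ be $\lambda$ times the mutual information between the environment and the next observation, given $H_t$, $\xi$ and $a$. By the chain rule, $\mathbb E\sum_tG_t(\xi_t)\le\lambda\log|\mathcal M|$. By Proposition 2, it suffices to show that this scheme is optimistic.

Fix a history and a task, and let $\nu$ be the posterior law of the environment. Let $k_p(\sigma)$ be the divergence of the path law of $\sigma$ in $p$ from $Q^\sigma$. The chain rule gives
$$Q^\sigma[G]=\lambda\sum_p\nu(p)k_p(\sigma).$$
If $Q^\sigma[G]\ge1$ for some $\sigma$, then (1) is immediate. So assume that $\sum_p\nu(p)k_p(\sigma)\le1/\lambda$ for every $\sigma$.

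Run the task's learning algorithm for $n$ episodes in the fixed environment $\bar p$. Write $\bar{\mathbb E}$ for expectation in this experiment, $\sigma_i$ for the plans used, and $\hat\sigma$ for the output. For $p$ with $\nu(p)>0$, let $\Lambda_i$ be the likelihood ratio of the first $i$ episodes under $p$ against $\bar p$. Jensen's inequality gives
$$\bar{\mathbb E}\big[\sqrt{\Lambda_i}\mid\text{past},\sigma_i\big]\ge\sqrt{\Lambda_{i-1}}\;e^{-k_p(\sigma_i)/2}\ge\sqrt{\Lambda_{i-1}}\,\big(1-k_p(\sigma_i)/2\big).$$
Let $\ell$ be the first $i$ with $|\sqrt{\Lambda_i}-1|\ge1/2$, or $n$ if there is none. Since $\bar{\mathbb E}\Lambda_\ell=1$ and $\sqrt{\Lambda_{i-1}}\le3/2$ for $i\le\ell$,
$$\bar{\mathbb P}(\Lambda_n\le1/4)\le4\,\bar{\mathbb E}(\sqrt{\Lambda_\ell}-1)^2=8\big(1-\bar{\mathbb E}\sqrt{\Lambda_\ell}\big)\le6\,\bar{\mathbb E}\sum_{i=1}^nk_p(\sigma_i).$$

The suboptimality $d_p=v_p^*(\mathcal T)-v_p(\mathcal T,\hat\sigma)$ lies in $[0,1]$, and by assumption $\bar{\mathbb E}[\Lambda_nd_p]\le\alpha$. Therefore
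$$\bar{\mathbb E}\,d_p\le4\alpha+6\,\bar{\mathbb E}\sum_{i=1}^nk_p(\sigma_i).$$
The experiment does not depend on $p$. Averaging over $\nu$ gives
$$\sum_p\nu(p)\,v_p^*(\mathcal T)-\bar{\mathbb E}\,Q^{\hat\sigma}[r]\le4\alpha+6n/\lambda=10\alpha,$$
which implies (1). ∎
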